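# A Birthday Law for Mini-Batching in Lock-Free Incremental Coordinate Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the lock-free incremental coordinate descent method of Mai and Johansson, workers send random partial derivatives of random component functions to a master, which forms mini-batches of distinct coordinates. Its guarantee involves the Lipschitz constant $L$ of the component gradients, whereas ordinary coordinate descent pays only for the coordinate-wise constant $\ell$. We determine how much of this gap can be closed by better mini-batching. We consider all memoryless rules that choose the batch length and the weights from the sampled indices, and that treat components with equal supports alike. Suppose that the sum is strongly convex, that its convex components have a common minimizer, and that at most $n$ of them share any variable. Then, under mild conditions on the parameters and up to absolute constants, the best worst-case mean-square rate is obtained by replacing $L$ with $\min\{L,\,nL^{1-1/n}\ell^{1/n}\}$ in the delay-free term. The gain requires repeated coordinates within a batch. For dense sums with sufficiently many components, no master of any kind gains more than a constant factor.**

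## I. Introduction

Incremental methods save work by touching one component of a large sum at a time, and coordinate methods by touching one variable at a time. Mai and Johansson [1] combined the two ideas in a lock-free method, which we call ICD. Without delays, and for components that depend on $\nu$ variables each, their theorem reduces the transient error by a constant factor after $O(\nu L/\mu)$ partial derivatives. This equals the work of the incremental gradient method. For a single component, however, ICD with unit batch size is randomized coordinate descent, which needs only $O(\nu\ell/\mu)$ partial derivatives [2]. The coordinate-wise constant $\ell$ can be as small as $L/\nu$.

In this paper, we ask how much of this advantage a master can recover from the stream of random partial derivatives. The answer is governed by the number $n$ of components that share a variable, through the waiting time for an $n$-fold birthday coincidence. We establish the following results for problems whose components have a common minimizer.

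- We find the optimal worst-case complexity, up to absolute constants and including the effect of delays, over memoryless index-based batching rules that treat like components alike. For $n=2$ and no delay it is of order $\nu\sqrt{L\ell}/\mu$. Rules in this class that use only distinct coordinates need order $\nu L/\mu$.
- We construct two components with $\ell\le2L/\nu$ on which the delay-free step-size of [1] cannot be enlarged by a factor greater than $4+\varepsilon$, when repeated coordinates are dropped.
- For dense sums with sufficiently many components, we show that every master needs order $(\nu L/\mu)\log(1/\epsilon)$ partial derivatives, even with unlimited memory and computation.

### A. Notation and Preliminaries

We write $e_j$ for the $j$th basis vector, $\mathbf 1$ for the all-ones vector, $\nabla_j$ for the $j$th partial derivative, and $\|\cdot\|$ for the Euclidean norm. The part of $x$ supported on an index set $S$ is $x_S$. For an event $\Omega$, we put $\mathbb E\{X;\Omega\}=\mathbb E\{X1_\Omega\}$.

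A function $F$ is $L$-smooth if $\nabla F$ is $L$-Lipschitz. It is coordinate-wise $\ell$-smooth if
$$|\nabla_jF(x+ue_j)-\nabla_jF(x)|\le\ell|u|\quad\text{for all }x,\ j,\ u.$$
It is $\mu$-strongly convex if $F-\frac\mu2\|\cdot\|^2$ is convex.

## II. Problem Setup

We study the problem
$$\min_{x\in\mathbb R^d}f(x)=\frac1m\sum_{i=1}^mf_i(x),\tag{1}$$
where $f$ is $\mu$-strongly convex with minimizer $x^\star$. Each $f_i$ is convex, $L$-smooth and coordinate-wise $\ell$-smooth. It depends only on the variables in a known support $\mathcal E_i$, with $1\le|\mathcal E_i|\le\nu$. Every variable lies in at most $n$ supports, so $\Delta=n/m$ is the sparsity measure of [1], [3].

It follows that $f$ is $\Delta L$-smooth and coordinate-wise $\Delta\ell$-smooth, and hence that $\mu\le\Delta\ell$. We assume $\ell\le L\le\nu\ell$, which loses no generality [2].

We call (1) an *interpolation problem* if $\nabla f_i(x^\star)=0$ for all $i$. The residual error in [1, Theorem 1] then vanishes, which isolates the linear rate.

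Workers push *messages* into a container. A message consists of a *label* $(i,j)$ and the number $\nabla_jf_i(\hat x)$, where $\hat x$ is a possibly inconsistent read of the shared memory. Unlike [1], we let the master see $i$.

*Assumption 1 (Sampling):* In the order in which they are popped, the labels are independent, with $i$ uniform on $\{1,\dots,m\}$ and $j$ uniform on $\mathcal E_i$.

*Assumption 2 (Bounded Delay):* The read behind a message may miss any part of the updates made in response to the $\tau$ preceding messages. It contains all earlier updates.

We count delay in messages so that different batch sizes can be compared. A delay of $\bar\tau$ iterations with $B$ messages each corresponds to $\tau\approx B\bar\tau$.

*Definition 1:* In every iteration, a *batching rule* pops $T$ messages and sets
$$x(k+1)=x(k)-\sum_{b=1}^Tw_b\,\nabla_{j_b}f_{i_b}(\hat x_b)\,e_{j_b}.\tag{2}$$
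Here $T$ is a stopping time for the labels of the current iteration, and the real weights $w_b$ are functions of these $T$ labels. Both may use fresh random numbers, the supports and all problem parameters. The same recipe is used in every iteration.

Let $W_{ij}$ be the total weight given to the label $(i,j)$. We require $0<\mathbb ET<\infty$ and $\mathbb EW_{ij}^2<\infty$. The rule is *impartial* if the law of $W$ is unchanged when components with the same support are permuted.

ICD pops messages until it has $B$ distinct coordinates and uses the weights $\gamma|\mathcal E_i|/B$. The treatment of repeated coordinates is not specified in [1]. Dropping, adding or averaging them gives an impartial batching rule. Saving them for later iterations does not.

For given supports and parameters, let $\varrho$ be the supremum of
$$\limsup_{k\to\infty}\big(\mathbb E\|x(k)-x^\star\|^2\big)^{1/k}$$
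over all interpolation problems, initial points, and reads allowed by Assumption 2. The *cost* of the rule is
$$\mathcal C=\frac{\mathbb ET}{\ln(1/\varrho)},$$
with $\mathcal C=\infty$ if $\varrho\ge1$. It is the asymptotic number of messages spent on reducing the mean-square error by a factor $\mathrm e$.

## III. Algorithm and Convergence Properties

This section describes a batching rule and shows that it is optimal among impartial rules, up to a constant factor. The key quantity is
$$\theta=\min\big\{1,\ n(\ell/L)^{1/n}\big\}.$$

### A. Description of the algorithm

Call coordinate $j$ *complete* in a batch if the batch contains the label $(i,j)$ for every $i$ with $j\in\mathcal E_i$. When $\theta\le1/2$, the master runs Algorithm 1, which updates only complete coordinates. The workers never wait for the master.

---

**Algorithm 1** Matching rule (master thread)

**Input:** $x(0)$, $q=(\ell/L)^{1/n}$, and $p_j=\prod_{i:\,j\in\mathcal E_i}\big(1-\mathrm e^{-2q\nu/|\mathcal E_i|}\big)$.

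For $k=0,1,\dots$:

1. Pop and discard $\tau$ messages.
2. Pop a batch whose length is Poisson with mean $2qm\nu$.
3. Accept each complete coordinate $j$ of this batch independently with probability $q^n/p_j$.
4. For each accepted $j$, add up one message of each label $(i,j)$, and subtract $1/(6n\ell)$ times this sum from $x_j$.

---

When $\theta>1/2$, the master uses the *plain rule*. It discards $\tau$ messages, pops $B=\lceil\nu/\Delta\rceil$ more, and gives each of them the weight $|\mathcal E_i|/(2\Delta LB)$. Both rules are impartial.

### B. Convergence guarantees and lower bound

When $n$ divides $m$, the *block supports* are defined by splitting $d=m\nu/n$ variables into blocks of size $\nu$ and assigning $n$ components to each block.

*Theorem 1:* Under Assumptions 1–2, put
$$\mathcal C^\star=\frac L\mu\,(\theta\nu+\Delta\tau).\tag{3}$$

(a) For all supports as in Section II, the rule of Section III-A has cost at most $12\,\mathcal C^\star$. If $\theta\le1/2$, then even without interpolation Algorithm 1 satisfies
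$$\mathbb Ef(x(k))-f(x^\star)\le\Big(1-\frac{\mu}{6\Delta L}\Big)^k\big(f(x(0))-f(x^\star)\big).\tag{4}$$

(b) If $n$ divides $m$ and $\mu\le\Delta\ell/6$, then on the block supports every impartial batching rule has cost at least $\mathcal C^\star/23000$.

(c) If, in addition, the rule never gives nonzero weight to all $n$ labels of one coordinate in the same batch, then (b) holds with $\theta$ replaced by $1$.

*Proof:* See Appendix A. ■

For $L=\nu\ell$, fixed $n$ and $\tau=0$, the optimal cost is of order $\nu^{2-1/n}\ell/\mu$. The exponent reflects a birthday problem: in a block of $\nu$ variables, the first complete coordinate appears after about $\nu^{1-1/n}$ messages. Part (b) says that adaptive stopping, partial matches and negative weights cannot beat this waiting time. By part (c), a master that uses one message per coordinate forfeits the whole gain once $n\ge2$.

The case $n=2$ arises in network problems with one variable per edge and one component per node. At the other extreme, $\theta=1$ as soon as $n^n\ge L/\ell$. This includes the parameters of the experiment in [1], where $n\approx8500$.

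We next compare with earlier results. For supports of equal size, [1, Theorem 1] gives a cost that is at best of order $(L/\mu)(\nu+\sqrt{\Delta\nu}\,\tau)$. Within our class, both terms improve to those in (3), and no further. The variance-reduced method of [4] does use coordinate-wise constants. When these all equal $\ell$, however, its condition number is $\nu^2\ell/\mu\ge\nu L/\mu$.

Lower bounds for finite-sum methods with data-independent coefficients are developed on quadratics in [5]. Tight limits on parallelism for coordinate descent on a single function appear in [6]. To our knowledge, the dependence on $n$ in (3) is new. The linear dependence on $\tau$ is familiar from delayed gradient descent [7], and discarding stale messages is a known device, used for example in [8].

Theorem 1 does not cover momentum, stored gradients or varying step-sizes. Such methods can be faster when $m$ is small. Theorem 3 below covers them for dense sums with large $m$.

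## IV. Examples and Further Limits

Without delays, [1, Theorem 1] admits $\gamma\le B/(2\nu L)$. Two components suffice to show that this is within a factor of four of the largest possible range. This holds even when $\ell/\mu$ is bounded independently of $\nu$.

*Theorem 2:* Let $0<\delta<1/7$ and $d=\nu\ge1/\delta$. There is an interpolation problem with $m=2$, $\ell=2L/(\nu+1)$ and $\mu=\delta^4\ell/30$ that has the following property. Run ICD with any $B\le\nu$, without delays, dropping repeated coordinates. If
$$\gamma>\frac{2B}{(1-7\delta)\nu L},$$
then $\mathbb E\|x(k)-x^\star\|^2$ grows geometrically from every $x(0)\ne x^\star$.

*Proof:* See Appendix B. ■

A similar second-moment calculation gives the relaxation limit $2/d$ in [9] for linear systems of full column rank, which have at least $d$ components. With few components, quadratics cannot produce this effect.

*Proposition 1:* On interpolation problems with quadratic components, ICD with $B=1$, no delays and $\gamma=1/(n\nu\ell)$ satisfies
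$$\mathbb E\|x(k)-x^\star\|^2=O\big((1-\mu/(n\nu\ell))^k\big).$$

*Proof:* See Appendix C. ■

Tests on quadratics therefore cannot reveal the factor $(L/\ell)^{1-1/n}$ in Theorem 1. In the example behind that factor, $f$ itself is quadratic, but its components are not.

Our last result removes all restrictions on the master.

*Theorem 3:* Let $3\le L/\ell\le\nu$, $\mu\le\ell/6$ and $m\ge\max\{2N^2,\ell/\mu\}$. Let all supports equal $\{1,\dots,\nu\}$, and let Assumption 1 hold with no delays. Consider any randomized master that may rewrite the whole shared vector after each message, and that outputs $\bar x$ after $N$ messages. There is an interpolation problem with $\|x^\star\|\le1$ on which
$$\mathbb E\|\bar x-x^\star\|^2\ge\frac1{90}\exp\Big(-\frac{c\,\mu N}{\nu L}\Big),$$
where $c$ is an absolute constant.

*Proof:* See Appendix D. ■

In this regime, the delay-free rate of [1] is minimax optimal up to the constant in the exponent, even when $\ell=L/\nu$. For comparison, [10] shows that order $L/\mu$ samples are needed under interpolation when each sample reveals a whole component. Theorem 3 adds the factors $\nu$ and $\log(1/\epsilon)$ for partial derivatives.

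## V. Conclusion

Among impartial memoryless batching rules, the advantage of coordinate descent survives incremental sampling only through coincidences within a batch. The best worst-case gain is of order $\max\{1,(L/\ell)^{1/n}/n\}$. For dense sums with sufficiently many components, no master gains more than a constant. The optimal cost for masters with memory and few components is not determined here.

## Appendix

We begin with four lemmas. On $\mathbb R^r$, define
$$H=I+\mathbf 1\mathbf 1^\top,\quad t(x)=\mathbf 1^\top x,\quad R(x)=\sqrt{x^\top Hx},\quad h(x)=t(x)R(x).$$
The matrix $H$ has diagonal entries $2$ and satisfies $I\preceq H\preceq(r+1)I$. For $x\ne0$ and all $u$, we have $\nabla R(x)=Hx/R(x)$ and
$$|t(u)|\le R(u),\quad|\langle\nabla R(x),u\rangle|\le R(u),\quad u^\top\nabla^2R(x)u=\frac{R(u)^2-\langle\nabla R(x),u\rangle^2}{R(x)}.\tag{5}$$
All components constructed below have locally Lipschitz gradients, so Hessian bounds need only be checked almost everywhere.

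*Lemma 1:* We have $-3H\preceq\nabla^2h\preceq3H$, and $\nabla_jh\ge\frac34R$ for every $j$. If $r\le L/\ell$ and $|\sigma|\le1$, then
$$\psi_\sigma=\frac\ell3\Big(\frac12R^2+\frac\sigma6h\Big)$$
is $L$-smooth, coordinate-wise $\ell$-smooth and $\ell/6$-strongly convex, with minimizer $0$.

*Proof:* The first claim follows from (5) and
$$\nabla^2h=\mathbf 1\nabla R^\top+\nabla R\,\mathbf 1^\top+t\nabla^2R.$$
Next, $\nabla_jh=R+t(x_j+t)/R$, and $t(x_j+t)\ge-x_j^2/4\ge-R^2/4$. Finally, $\frac\ell6H\preceq\nabla^2\psi_\sigma\preceq\frac\ell2H$, $\nabla\psi_\sigma(0)=0$, and $\ell(r+1)/2\le L$. ■

The second lemma shows that adaptive stopping cannot produce coincidences much faster than a batch of fixed length.

*Lemma 2:* Fix a set of $p$-tuples of labels, and let $\pi$ be the probability that $p$ independent labels form a tuple in this set. Let $Y$ count the ordered $p$-tuples of distinct messages in a batch whose labels lie in the set. For every batching rule and every $T_0>0$,
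$$\mathbb E\{Y;T\le T_0\}\le\frac{\mathbb ET}{T_0}(2T_0)^p\pi.$$

*Proof:* We may assume $T_0\ge1$. Cut an infinite label stream into consecutive batches using the stopping time $T'=\min\{T,\lfloor T_0\rfloor\}$. These batches are i.i.d. Let $Y'$ be the count for one of them, so that $\mathbb E\{Y;T\le T_0\}\le\mathbb EY'$.

Let $J$ be the first index at which the total length reaches $T_0$. It has finite mean because $\mathbb ET'>0$. The first $J$ batches lie within the first $\lfloor2T_0\rfloor$ messages. Wald's identity therefore gives
$$\mathbb EJ\,\mathbb ET'\ge T_0,\qquad\mathbb EJ\,\mathbb EY'\le(2T_0)^p\pi.$$
Divide and use $T'\le T$. ■

*Lemma 3:* Let $M,M_1,M_2,\dots$ be i.i.d. symmetric matrices with finite second moments, and let $\|v\|=1$. Then
$$\mathbb E\|M_{2k}\cdots M_1v\|^2\ge\big(\mathbb E(v^\top Mv)^2\big)^{2k}.$$

*Proof:* The map $\mathcal T(C)=\mathbb E\{MCM\}$ is self-adjoint for the trace inner product, and $P=vv^\top$ has unit norm. The left side equals $\operatorname{tr}\mathcal T^{2k}(P)\ge\langle P,\mathcal T^{2k}P\rangle$. By the spectral theorem and Jensen's inequality, this is at least $\langle P,\mathcal TP\rangle^{2k}$. ■

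The last lemma is an expected separable overapproximation in the sense of [11]. We prove a version that needs only $L$ and $\ell$.

*Lemma 4:* Let $F$ be convex, $L$-smooth and coordinate-wise $\ell$-smooth. Let $S$ contain each coordinate independently with probability $p=\ell/L$. Then
$$\mathbb EF(x+u_S)\le F(x)+p\langle\nabla F(x),u\rangle+3p\ell\|u\|^2.$$

*Proof:* Subtracting an affine function, assume $F(x)=0$ and $\nabla F(x)=0$. Then $\|\nabla F\|^2\le2LF$ everywhere. Let $\varphi(z)=\mathbb EF(x+u_S)$ when the inclusion probability is $z$. Differentiating this polynomial gives
$$\varphi'(z)=\sum_j\mathbb E\big\{F(x+u_{S\cup\{j\}})-F(x+u_{S\setminus\{j\}})\big\}.$$
The $j$th difference is at most $u_j\nabla_jF(x+u_S)+\ell u_j^2/2$. This follows from coordinate-wise smoothness if $j\notin S$, and from convexity if $j\in S$. Hence $\varphi'\le\|u\|\sqrt{2L\varphi}+\ell\|u\|^2/2$.

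Put $\Phi=\max_{[0,p]}\varphi$ and $a=p\ell\|u\|^2=p^2L\|u\|^2$. Integration gives $\Phi\le\sqrt{2a\Phi}+a/2\le\Phi/2+3a/2$, so $\Phi\le3a$. ■

### A. Proof of Theorem 1

*Part (a).* By Assumption 2, every message that is not discarded in iteration $k$ is evaluated at $x(k)$.

Suppose that $\theta\le1/2$, so that $q=\theta/n\le1/2$. The label counts in Step 2 are independent Poisson variables with means $2q\nu/|\mathcal E_i|\ge2q$. Thus the coordinates are complete independently, with probabilities $p_j\ge(1-\mathrm e^{-2q})^n\ge q^n$. They are accepted independently with probability $q^n=\ell/L$.

An accepted coordinate moves by $-\nabla_jf(x(k))/(6\Delta\ell)$. Lemma 4, applied to $f$ with constants $\Delta L$ and $\Delta\ell$, yields
$$\mathbb E\{f(x(k+1))\mid x(k)\}\le f(x(k))-\frac{\|\nabla f(x(k))\|^2}{12\Delta L}.$$
Since $\|\nabla f\|^2\ge2\mu(f-f(x^\star))$, we obtain (4). As $\mathbb ET=\tau+2\theta\nu/\Delta$, the cost is at most $12\,\mathcal C^\star$.

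Now suppose that $\theta>1/2$. The plain rule steps by $\gamma=1/(2\Delta L)$ times the average of $B$ independent copies of $g=|\mathcal E_i|\nabla_jf_i(x)e_j$. Put $Q=\langle\nabla f(x),x-x^\star\rangle$. We have $\mathbb Eg=\nabla f(x)$. Co-coercivity and interpolation give $\|\nabla f(x)\|^2\le\Delta LQ$ and $\mathbb E\|g\|^2\le\nu LQ$. The next iterate $x^+$ therefore satisfies
$$\mathbb E\|x^+-x^\star\|^2\le\|x-x^\star\|^2-(2\gamma-2\gamma^2\Delta L)Q\le(1-\gamma\mu)\|x-x^\star\|^2.$$
The cost is at most $(\tau+2\nu/\Delta)\,2\Delta L/\mu\le8\,\mathcal C^\star$.

*Parts (b) and (c).* Fix an impartial rule with $\varrho<1$. Put $\bar\mu=\mu/\Delta\le\ell/6$ and $r=\lfloor L/\ell\rfloor\ge L/(2\ell)$. Fix a set $G$ of $r$ coordinates in the block of components $1,\dots,n$. For $j\in G$, let
$$S_j=\sum_{i=1}^nW_{ij},\qquad s_j=\mathbb ES_j,\qquad K_j=\#\{i:W_{ij}\ne0\},\qquad s=\min_{j\in G}s_j.$$

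We test the rule on several problems with $x^\star=0$. In each of them, $f_i$ contains the term $\frac{\bar\mu}2\|x_{\mathcal E_i\setminus G}\|^2$. For $i\le n$ it also contains a $\bar\mu$-strongly convex function $F_i(x_G)$, which we specify. Then $f$ is $\mu$-strongly convex, and $x_G$ evolves on its own. There are no delays in Steps 1–4.

*Step 1: Separable problems.* For $F_i=\frac\lambda2\|x_G\|^2$, each iteration multiplies $\mathbb Ex_j^2$ by $1-2\lambda s_j+\lambda^2\mathbb ES_j^2$. The choice $\lambda=\ell$ gives $\ell\,\mathbb ES_j^2<2s_j$, and hence $0<s_j<2/\ell$. The choice $\lambda=\bar\mu$ gives $\varrho\ge1-2\bar\mu s$, where $2\bar\mu s\le2/3$. Since $-\ln(1-z)\le2z$ on $[0,2/3]$,
$$\mathcal C\ge\frac{\mathbb ET}{4\bar\mu s}.\tag{6}$$

It remains to bound $s$. Put
$$\omega_j=s/s_j\in(0,1],\qquad U_j=\omega_jS_j,\qquad\bar U=\frac1r\sum_{j\in G}U_j.$$
Then
$$\mathbb EU_j=s,\qquad\mathbb EU_j^2\le2s/\ell.\tag{7}$$

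*Step 2: One direction of large curvature.* Take $F_i=\frac12x_G^\top Ax_G$, where $A=\frac\ell2(I+uu^\top)$ and $u_j=\sqrt{\omega_j}$. This is admissible because $A_{jj}\le\ell$ and $\frac\ell2I\preceq A\preceq LI$.

Each iteration multiplies $A^{1/2}x_G$ by the symmetric matrix $M=I-A^{1/2}\operatorname{diag}(S)A^{1/2}$. For the eigenvector $v=u/\|u\|$ of $A$,
$$v^\top Mv=1-\Lambda\bar U,\qquad\Lambda=\frac{r\ell}2\big(1+\|u\|^{-2}\big)\ge\frac L4.$$
Lemma 3 and $\varrho<1$ imply $\mathbb E(1-\Lambda\bar U)^2<1$. Thus
$$\mathbb E\bar U^2\le\frac{2s}\Lambda\le\frac{8s}L,\qquad\Lambda s\le2.\tag{8}$$

*Step 3: Incomplete coordinates.* Choose $\sigma\in\{-1,0,1\}^n$ with $\sum_i\sigma_i=0$ and $\|\sigma\|^2\ge n-1$, and take $F_i=\psi_{\sigma_i}$. With $D_j=\sum_i\sigma_iW_{ij}$, the update on $G$ is
$$x_j^+=x_j-\frac\ell3\Big(S_j(Hx_G)_j+\frac{D_j}6\nabla_jh(x_G)\Big).$$
By impartiality, $W_{1j},\dots,W_{nj}$ are exchangeable, so $\mathbb ED_j=\mathbb E\{S_jD_j\}=0$.

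Let $V(x)=\sum_{j\in G}\omega_jx_j^2$. Expand the squares, drop the terms containing $\mathbb ES_j^2$, and use $\nabla_jh\ge\frac34R$. This gives
$$\mathbb EV(x^+)\ge V(x)+R(x_G)^2\Big(\frac{\ell^2}{576}\sum_{j\in G}\omega_j\mathbb ED_j^2-\frac{2\ell s}3\Big).$$
If the last factor were nonnegative, $\mathbb EV(x(k))$ would never decrease, contradicting $\varrho<1$. Hence $\sum_j\omega_j\mathbb ED_j^2\le384s/\ell$.

For $n\ge2$, exchangeability also gives
$$\mathbb ED_j^2=\frac{\|\sigma\|^2}{n-1}\,\mathbb E\Big\{\sum_iW_{ij}^2-\frac{S_j^2}n\Big\}.$$
The expression in braces is nonnegative. When $1\le K_j<n$, the Cauchy–Schwarz inequality bounds it below by
$$S_j^2\Big(\frac1{K_j}-\frac1n\Big)\ge\frac{S_j^2}{K_j(K_j+1)}.$$
Since $\omega_j^2\le\omega_j$, we conclude that
$$\frac1r\sum_{j\in G}\mathbb E\Big\{\frac{U_j^2}{K_j(K_j+1)};\,1\le K_j<n\Big\}\le\frac{768s}L.\tag{9}$$
For $n=1$, (9) is trivial.

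*Step 4: Counting coincidences.* Put $T_0=\theta d/2$ and $\beta=\mathbb ET/T_0$. A message has a given coordinate with probability $1/d$, and a given label with probability $1/(nd)$.

Apply Lemma 2 to the single tuple $((1,j),\dots,(n,j))$. This gives
$$\mathbb P(K_j=n,\ T\le T_0)\le\beta(\theta/n)^n\le\beta\ell/L.\tag{10}$$
Apply it also to single messages and to pairs of messages with coordinate $j$. Since $K_j(K_j+1)=2K_j+K_j(K_j-1)$,
$$\mathbb E\{K_j(K_j+1);\,T\le T_0\}\le\beta(2\theta+\theta^2)\le3\beta.\tag{11}$$
Markov's inequality gives $\mathbb P(T>T_0)\le\beta$.

Because $U_j=0$ when $K_j=0$, we can write
$$s=\mathbb E\{\bar U;T>T_0\}+\frac1r\sum_{j\in G}\mathbb E\{U_j;T\le T_0,\,K_j=n\}+\frac1r\sum_{j\in G}\mathbb E\{U_j;T\le T_0,\,1\le K_j<n\}.$$
We apply the Cauchy–Schwarz inequality to each term. We use (8) for the first, (7) and (10) for the second, and (9) and (11) for the third. The result is
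$$s\le(\sqrt8+\sqrt2+48)\sqrt{s\beta/L}\le53\sqrt{s\beta/L}.$$
Thus $\mathbb ET/s\ge LT_0/2809$. By (6) and $d\Delta=\nu$,
$$\mathcal C\ge\frac{\theta\nu L}{22472\,\mu}.\tag{12}$$
Under the hypothesis of (c), the event $K_j=n$ never occurs, so (10) is not needed. The choice $T_0=d/2$ then gives (12) with $\theta=1$.

*Step 5: Delays.* Put $k_0=\lfloor\tau/(4\,\mathbb ET)\rfloor$ and $z=k_0\Lambda s$. We claim that $z\le5$, and may assume $k_0\ge1$.

Use the problem of Step 2, and split the iterations into groups of $k_0$. Let the first $\tau$ messages of each group read the vector held at the start of the group. Let later messages read the current vector. These reads obey Assumption 2 and do not depend on the label of the message being computed.

Let $\Omega$ be the event that a group has at most $\tau$ messages. Markov's inequality gives $\mathbb P(\Omega^c)\le1/4$. On $\Omega$, the group multiplies $A^{1/2}x_G$ by a symmetric matrix $M'$, obtained from $M$ by summing $S$ over the group. We have $v^\top M'v=1-X$, where $X$ is a sum of $k_0$ independent copies of $\Lambda\bar U$.

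Replacing the state by zero whenever $\Omega$ fails can only decrease its norm. Lemma 3, applied to $1_\Omega M'$, therefore gives $\mathbb E\{(X-1)^2;\Omega\}<1$. Also $\mathbb EX=z$, and $\mathbb EX^2\le z^2+2z$ by (8). Hence $\mathbb E(X-1)^2\le z^2+1$, and
$$z-1=\mathbb E\{X-1;\Omega\}+\mathbb E\{X-1;\Omega^c\}\le1+\frac{z+1}2.$$
This proves the claim.

Together with (8), the claim gives $(k_0+1)\Lambda s\le7$. Since $k_0+1\ge\tau/(4\,\mathbb ET)$ and $\Lambda\ge L/4$, we get $\mathbb ET/s\ge L\tau/112$. By (6), $\mathcal C\ge\Delta\tau L/(448\mu)$. Combining this with (12) gives $22920\,\mathcal C\ge\mathcal C^\star$. ■

### B. Proof of Theorem 2

Take $r=\nu$ and
$$f_\pm=\frac a2\big(\max\{\delta R\pm t,\,0\}\big)^2,\qquad a=\frac{L}{(1+\delta)(1+2\delta)(\nu+1)}\ge\frac\ell3.$$
Both functions are convex and are minimized at $0$. Where $f_\pm>0$, (5) gives
$$a^{-1}\nabla^2f_\pm=(\delta\nabla R\pm\mathbf 1)(\delta\nabla R\pm\mathbf 1)^\top+\delta(\delta R\pm t)\nabla^2R\preceq(1+\delta)(1+2\delta)H.$$
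This proves both smoothness bounds.

For strong convexity, let $x\ne0$ and assume by symmetry that $t(x)\ge0$. Write $u=\alpha x/R(x)+w$ with $x^\top Hw=0$. Then
$$Q:=a^{-1}u^\top\nabla^2f_+(x)u\ge\Big(\big(\delta+\tfrac{t(x)}{R(x)}\big)\alpha+t(w)\Big)^2+\delta^2R(w)^2.$$
Hence $R(w)\le\sqrt Q/\delta$ and $\delta|\alpha|\le\sqrt Q+R(w)\le2\sqrt Q/\delta$. It follows that $\|u\|^2\le\alpha^2+R(w)^2\le5Q/\delta^4$. So $f$ is strongly convex with modulus $a\delta^4/10\ge\delta^4\ell/30$.

Next, $\|\nabla R\|\le\sqrt{\nu+1}$, and $\|\mathbf 1\|\ge(1-\delta)\sqrt{\nu+1}$ because $\nu\ge1/\delta$. Using $\langle\nabla f_\pm(x),x\rangle=2f_\pm(x)$, we obtain
$$\|\nabla f_\pm(x)\|^2\ge a(\nu+1)(1-2\delta)^2\langle\nabla f_\pm(x),x\rangle\ge(1-7\delta)L\langle\nabla f_\pm(x),x\rangle.$$
ICD updates each coordinate with probability $B/\nu$, using a uniformly chosen component. Therefore
$$\begin{aligned}\mathbb E\|x^+\|^2&=\|x\|^2-2\gamma\langle\nabla f(x),x\rangle+\frac{\gamma^2\nu}{2B}\sum_\pm\|\nabla f_\pm(x)\|^2\\&\ge\|x\|^2+\gamma\Big(\frac{(1-7\delta)\gamma\nu L}B-2\Big)\langle\nabla f(x),x\rangle.\end{aligned}$$
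The coefficient in parentheses is positive, and $\langle\nabla f(x),x\rangle\ge\mu\|x\|^2$. ■

### C. Proof of Proposition 1

Let $A_i=\nabla^2f_i$ and $\bar A=\nabla^2f$. The second-moment matrix of $x(k)-x^\star$ evolves by
$$\mathcal T(C)=C-\gamma(\bar AC+C\bar A)+\frac{\gamma^2}m\sum_i|\mathcal E_i|\operatorname{Diag}(A_iCA_i),$$
where $\operatorname{Diag}$ keeps the diagonal. This map has the form $\mathbb E\{MCM^\top\}$, so it preserves the semidefinite order.

From $A_i\preceq m\bar A$ we get $A_i\bar A^{-1}A_i\preceq mA_i$. Also $\sum_i\operatorname{Diag}(A_i)\preceq n\ell I$. Hence
$$\mathcal T(\bar A^{-1})\preceq\bar A^{-1}-(2\gamma-\gamma^2n\nu\ell)I=\bar A^{-1}-\gamma I\preceq(1-\gamma\mu)\bar A^{-1}.$$
Bound the initial matrix by a multiple of $\bar A^{-1}$ and iterate. ■

### D. Proof of Theorem 3

We use the van Trees method [12], and control the growth of the Fisher information with Hardy's inequality [13]. The latter states that, for $r\ge3$, any $y_0$, and any compactly supported Lipschitz function $u$ on $\mathbb R^r$,
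$$\int\frac{u(y)^2}{\|y-y_0\|^2}\,dy\le\frac4{(r-2)^2}\int\|\nabla u(y)\|^2dy.\tag{13}$$

*A random problem.* Let $r=\lfloor L/\ell\rfloor\ge3$ and $G=\{1,\dots,r\}$. Let $\chi(\sigma)=\cos(\pi\sigma/2)$ on $[-1,1]$, and $\chi=0$ elsewhere. Draw $\sigma_1,\dots,\sigma_m$ and $\sqrt r\,y_1,\dots,\sqrt r\,y_r$ independently with density $\chi^2$. Put $x_G^\star=H^{-1/2}y$ and $x^\star=0$ outside $G$, so that $\|x^\star\|\le1$.

With $m_1=\lceil6m\mu/\ell\rceil\le\min\{m,7m\mu/\ell\}$, define
$$f_i(x)=1_{\{i\le m_1\}}\,\psi_{\sigma_i}(x_G-x_G^\star)+\frac\mu2\|x_{G^c}\|^2.$$
By Lemma 1, every realization is an admissible interpolation problem.

Call a message *informative* if $i\le m_1$ and $j\in G$. All other messages are known functions of their label and read. Some component occurs twice with probability at most $N^2/(2m)\le1/4$. By Markov's inequality, the number $I$ of informative messages exceeds $14N\mu r/(\ell\nu)$ with probability at most $1/2$. With probability at least $1/4$, neither happens. Condition on such a label sequence and on the master's random numbers.

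*One message.* An informative message read at $x$, multiplied by $3/\ell$, equals $g=\alpha+\sigma\zeta$. Here $\sigma$ is fresh, and
$$\alpha=(Hz)_j,\qquad\zeta=\tfrac16\nabla_jh(z),\qquad z=x_G-x_G^\star.$$
Put $y_0=H^{1/2}x_G$, so that $R(z)=\|y-y_0\|$. By Lemma 1 and $H_{jj}=2$, both $\alpha$ and $\zeta$ are $\sqrt2$-Lipschitz in $y$ and vanish at $y_0$. Moreover, $\zeta\ge\|y-y_0\|/8$.

The square root of the density of $g$ is $\phi=\zeta^{-1/2}\chi((g-\alpha)/\zeta)$. Writing $\sigma=(g-\alpha)/\zeta$, we have
$$\nabla_y\phi=-\zeta^{-3/2}\Big(\chi'(\sigma)\nabla\alpha+\big(\sigma\chi'(\sigma)+\tfrac12\chi(\sigma)\big)\nabla\zeta\Big).$$
Therefore, for $y\ne y_0$ and an absolute constant $c_0$,
$$\int\phi\nabla_y\phi\,dg=0,\qquad\int\|\nabla_y\phi\|^2dg\le\frac{c_0}{\|y-y_0\|^2}.\tag{14}$$
For $g\ne0$, the function $\phi$ vanishes near $y_0$ and is locally Lipschitz in $y$.

*The recursion.* Let $u_k$ be the square root of the joint density of $y$ and the first $k$ informative values. For almost all such values, $u_k$ is Lipschitz and compactly supported in $y$. Put $J_k=\int\|\nabla_yu_k\|^2$, integrating over all arguments. Then $J_0=\pi^2r^2/4$.

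We have $u_{k+1}=u_k\phi$, where $y_0$ is determined by the first $k$ values. By (14) and then (13),
$$J_{k+1}\le J_k+c_0\int\frac{u_k^2}{\|y-y_0\|^2}\le\Big(1+\frac{36c_0}{r^2}\Big)J_k.$$
The bound on $I$ and $r\ell\ge L/2$ give $J_I\le J_0\exp(c\mu N/(\nu L))$ with $c=1008c_0$.

*The error.* Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$, so that $Py=Px_G^\star$. For fixed message values, the field $P(y-\bar x_G)$ has divergence $r-1$ in $y$. Integration by parts and the Cauchy–Schwarz inequality yield
$$r-1=-2\int u_I\,\langle P(y-\bar x_G),\nabla_yu_I\rangle\le2\sqrt{J_I\,\mathbb E\|\bar x-x^\star\|^2}.$$
The conditional mean-square error is thus at least $\frac4{9\pi^2}\exp(-c\mu N/(\nu L))$. Removing the conditioning costs a factor of $4$, and $9\pi^2<90$. Some realization of the problem has error at least the average. ■
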